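\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cliques}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cand}{\mathtt{cand}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\parextend}{\mathtt{ParExtend}}
\newcommand{\parmaj}{\mathtt{ParMaj}}
\newcommand{\extendall}{\mathtt{ExtendAll}}

\begin{document}
\title{Sublogarithmic Depth and a Depth Lower Bound for Output-Sensitive Maximal Clique Enumeration on a CRCW PRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the depth of a shared-memory algorithm for Maximal Clique Enumeration (MCE) can be if its work must be polynomial in the number $n$ of vertices and the number $M$ of maximal cliques. The model is the randomized CRCW PRAM, and the output array may contain blank rows. We prove the following: (1)~with high probability, the maximal cliques of any graph can be listed with $(nM)^{O(1)}$ work and $O(\sqrt{\log n}\,\log\log(nM))$ depth, which is sublogarithmic in the combined size of input and output; (2)~polynomial work forces depth $\Omega((\log n)^{1/3})$, even for finding one maximal clique of a graph that has at most $n$ of them; and (3)~on such graphs, constant depth is possible with $n^{O(\log n)}$ work and requires $n^{\Omega(\sqrt{\log n})}$ work. The lower bounds are unconditional. The gap between the exponents $1/3$ and $1/2$ remains open.
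\end{abstract}

\section{Introduction}
\label{sec:intro}

A clique of a graph $G=(V,E)$ is a set of pairwise adjacent vertices, and it is maximal if no other clique contains it. Maximal Clique Enumeration (MCE) asks for the list of all maximal cliques. It is a basic tool for finding dense regions in social and biological networks. We write $n$ for the number of vertices and $M$ for the number of maximal cliques.

Although $M$ can be as large as $3^{n/3}$~\cite{MM65}, it is far smaller on the networks to which MCE is usually applied. It is therefore natural to measure cost against both $n$ and $M$. We call an algorithm \emph{output-sensitive} if its work is $(nM)^{O(1)}$. Sequential algorithms of this kind go back to Tsukiyama et al.~\cite{TI+77}.

Das, Sanei-Mehri, and Tirthapura~\cite{DST18} studied MCE on the CRCW PRAM, aiming for small work together with polylogarithmic depth. Their algorithm $\mathtt{ParTTT}$ has work $O(3^{n/3})$ and depth $O(\omega\log n)$, where $\omega$ is the size of a largest clique. The factor $\omega$ appears because a clique grows by one vertex per level of recursion. This raises a basic question: how much of that sequential growth is inherent to MCE?

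With unlimited work none of it is, since all $2^n$ vertex sets can be tested at once. Among output-sensitive algorithms, the best published depth bound that we know of is $O(\log^3(nM))$, due to Dahlhaus and Karpinski~\cite{DK88}. We know of no earlier superconstant lower bound on the CRCW PRAM, apart from the cost of packing the output into consecutive cells (see Section~\ref{sec:prelims}).

\subsection{Our Contributions}
We bound the depth of output-sensitive MCE from both sides. All results are for the randomized CRCW PRAM, with blank rows allowed in the output. Our algorithm never returns a wrong list, and its cost bounds hold with high probability.

\textbf{Sublogarithmic Depth: } Algorithm $\parmaj$ lists the maximal cliques of any graph with $(nM)^{O(1)}$ work and $O(\sqrt{\log n}\,\log\log(nM))$ depth, without knowing $M$. It does not backtrack. It repeatedly takes majority votes among the maximal cliques found so far and extends each outcome to a maximal clique. We show that $O(\log\log(nM))$ rounds of voting find every maximal clique, and that an extension takes depth $O(\sqrt{\log n})$.

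\textbf{An Unconditional Lower Bound: } Every output-sensitive algorithm has depth $\Omega((\log n)^{1/3})$. This holds even on graphs with $M\le n$, and even if only one maximal clique is requested. So the optimal depth on these graphs lies between $(\log n)^{1/3}$ and $(\log n)^{1/2}\log\log n$, up to constant factors.

\textbf{A Work-Depth Tradeoff: } Let $M\le n$ and $1\le d\le\sqrt{\log n}$. Depth $O(d\log 2d)$ is achievable with work $2^{O((\log n/d)^{2})}$. In the other direction, a work bound $W\ge n$ at depth $d$ must satisfy $W\ge 2^{\Omega((\log n/d)^{3/2})}$. In particular, quasi-polynomial work is necessary and sufficient for constant depth on these graphs.

These are results about the complexity of the problem. The polynomial in the work of $\parmaj$ has a large degree, so the algorithm is not work-efficient, and we report no experiments.

\textbf{Roadmap.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelims} fixes the model. The algorithms are in Section~\ref{sec:algo}, the lower bound is in Section~\ref{sec:lower}, and open questions are in Section~\ref{sec:conclude}.

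\section{Related Work}
\label{sec:related}

\textbf{Sequential MCE: } The backtracking method of Bron and Kerbosch~\cite{BK73} runs in time $O(3^{n/3})$ with the pivot rule of Tomita et al.~\cite{TTT06}. Eppstein et al.~\cite{ELS10} adapted it to graphs of small degeneracy. The algorithms of Tsukiyama et al.~\cite{TI+77} and of Makino and Uno~\cite{MU04} spend polynomial time per maximal clique.

\textbf{Parallel MCE: } Following~\cite{DST18}, Besta et al.~\cite{B+21} gave a backtracking algorithm of depth $O(\log^2 n+k\log n)$ for graphs of degeneracy $k$, with a work bound exponential in $k$. The algorithm of Dahlhaus and Karpinski~\cite{DK88} uses $O(M^6n^2)$ processors. Unlike ours, it is deterministic and needs no concurrent writes. Khachiyan et al.~\cite{KB+07} obtained polylogarithmic depth for the more general problem of listing the minimal transversals of a hypergraph of bounded rank.

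\textbf{Sources of the Techniques: } Gilmore's criterion for conformal hypergraphs (see~\cite{Berge89}) implies that majorities of three suffice to test whether a list of maximal cliques is complete. Mary and Strozecki~\cite{MS19} study sequential enumeration under closure operations such as majority. Our analysis of the speed of convergence borrows from boosting~\cite{Sch90,Fre95}. Thinning a graph by processing a random sample greedily is a standard step in parallel algorithms for maximal independent sets~\cite{BFS12}. Compaction by modular hashing is as in Ragde~\cite{Rag93}.

The lower bound uses random restrictions~\cite{FSS84,Ajt83}. Lynch~\cite{Lyn86} and Beame~\cite{Bea90} used restrictions that leave a set of vertices free to prove lower bounds for clique detection. We also use the extension property of random graphs~\cite{Fag76}, and a sunflower argument in the manner of Razborov~\cite{Raz85}, proved through Janson's inequality as in Rossman~\cite{Ros14}. The usual restrictions fix edges independently, which creates $n^{\Omega(\log n)}$ maximal cliques. What is new here is a restriction that simplifies a circuit while creating few maximal cliques.

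\section{Preliminaries}
\label{sec:prelims}
The graph $G$ is simple and undirected, has vertex set $[n]=\{1,\dots,n\}$, and is given by its adjacency matrix. Throughout, $n$ is larger than a suitable constant and $\log$ is to base~$2$. Let $\cliques(G)$ be the set of maximal cliques, so that $M=|\cliques(G)|$.

For a clique $K$, let $\cand(K)$ be the set of vertices outside $K$ that are adjacent to all of $K$. Let $m(K)\ge 1$ be the number of maximal cliques that contain $K$. A \emph{conflict} of $K$ is a pair of distinct nonadjacent vertices of $\cand(K)$. If $K$ has no conflict, then $K\cup\cand(K)$ is a maximal clique. A family of sets \emph{covers} a set $A$ if one of its members contains $A$.

\textbf{Parallel Cost Model: } As in~\cite{DST18}, we use the CRCW PRAM. The depth is the number of steps. In each step the algorithm may use any number of consecutively numbered processors, and the work is the sum of these numbers. A computation of work $W$ uses words of $O(\log(nW))$ bits, with unit-cost arithmetic and shifts. A processor can draw a uniformly random vertex in one step. An AND, an OR, or the first $1$ in an array can be computed in constant depth and polynomial work.

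The output is an array whose rows are either blank or $n$-bit incidence vectors, and in which each maximal clique occurs once. Blank rows keep the problem of finding cliques separate from that of counting. A packed array reveals $M$, which equals $n-r$ if the edges form a matching of size $r$. Packing is therefore at least as hard as parity, which needs depth $\Omega(\log n/\log\log n)$ with polynomial work~\cite{BH89}.

\textbf{Circuits: } Circuits have AND and OR gates of unbounded fan-in, and negations are free. The size is the number of gates. We use the simulation of Stockmeyer and Vishkin~\cite{SV84}: a deterministic CRCW PRAM computation of depth $d$ and work at most $W$, where $W\ge n$, can be simulated by a circuit of depth $O(d)$ and size $W^{O(1)}$. Here each word operation is implemented by its truth table.

\textbf{Janson's Inequality}~\cite[Theorem 2.14]{JLR00}\textbf{: } Mark the elements of a finite set independently. Let $X$ be the number of fully marked sets in a given family of nonempty subsets. Let $\Delta$ be the sum of $\Pr[A\cup B\text{ is fully marked}]$ over all ordered pairs $(A,B)$ of intersecting members, including those with $A=B$. Then $\Pr[X=0]\le\exp(-(\mathbb{E}X)^2/(2\Delta))$.

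\section{Parallel MCE Algorithms}
\label{sec:algo}
We first give an algorithm $\parextend$ that extends one clique to a maximal clique, and then use it in the enumeration algorithm $\parmaj$. Both take an integer $d$ with $1\le d\le\lceil\sqrt{\log n}\,\rceil$, which trades depth for work. In this section,
\[
\kappa=\lceil (\log n)/d^2\rceil .
\]

\subsection{Algorithm $\parextend$}

\textbf{Resolving a Conflict: } If $\{u,v\}$ is a conflict of $K$, no clique contains both of its ends, so
\begin{equation}
\label{eq:half}
m(K\cup\{u\})+m(K\cup\{v\})\le m(K).
\end{equation}
Adding a random end of a conflict therefore at least halves $m(K)$ in expectation, and about $\log M$ such steps remove all conflicts. Each step, however, depends on the earlier ones.

\textbf{Taking Many Steps at Once: } At the start of a round we draw $k$ rows of $2s$ random conflicts of the current clique $K$. To make one draw, we pick $n^2$ independent uniform ordered pairs of vertices and keep the first that is a conflict. If there is none, the draw is void. Provided that $K$ has a conflict, a draw is void with probability at most $(1-2/n^2)^{n^2}<1/2$. Otherwise it is a uniform conflict with a uniform orientation.

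The round consists of $k$ steps. In step $i$, a draw is \emph{open} if it is not void and both of its ends are adjacent to all vertices added in steps $1,\dots,i-1$. Step $i$ takes the first open draw of row $i$, if there is one, and adds its first end to the clique.

The outcome of the round is described by a vector $(j_1,\dots,j_k)\in\{0,\dots,2s\}^k$, where $j_i$ is the position taken in row $i$ and $0$ means that none was taken. Call a vector \emph{consistent} if it selects no void draw and, for every $i$, the entry $j_i$ is what step $i$ would choose after adding the vertices selected by $j_1,\dots,j_{i-1}$. By induction on $i$, exactly one vector is consistent. We find it by testing all vectors and all $i$ in parallel. The parameter $\mu$ in Algorithm~\ref{algo:extend} stands for a guess of $\log M$, up to a constant factor.

\begin{algorithm}
\DontPrintSemicolon
\caption{$\parextend(G,K,d,\mu)$}
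\label{algo:extend}
\KwIn{$K$ - a clique of $G$; $d,\mu$ - positive integers}
\KwOut{A maximal clique containing $K$, or failure}
$s\gets 2^{\lceil(\log n)/d\rceil}$, $k\gets\lceil\mu/d\rceil$\;
\For{$3d$ rounds, stopping if $K$ has no conflict}{
  In parallel, draw $k$ rows of $2s$ conflicts of $K$\;
  In parallel, test all vectors in $\{0,\dots,2s\}^k$\;
  Add to $K$ the vertices selected by the consistent vector\;
}
\lIf{$K$ has no conflict}{\Return{$K\cup\cand(K)$}}
\Return{failure}\;
\end{algorithm}

\begin{lemma}
\label{lem:extend}
$\parextend$ has depth $O(d)$ and work $n^{O(1)}2^{O(\kappa\mu)}$. It fails with probability at most $M(3/4)^{\mu}$, and otherwise returns a maximal clique containing $K$.
\end{lemma}

\begin{IEEEproof}
An open draw is a conflict of the current clique. So $K$ remains a clique, and any set returned is a maximal clique. The draws and the consistency tests use a constant number of layers of AND, OR, and first-$1$ operations. A round thus has constant depth and work $(2s+1)^k(nk)^{O(1)}$. The work bound follows from
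\[
k\log(2s+1)\le\Big(\frac{\mu}{d}+1\Big)\Big(\frac{\log n}{d}+3\Big)=O(\kappa\mu+\log n).
\]

For the failure probability, reveal the rows one at a time. Call a step \emph{live} if, when it begins, at least a $1/s$ fraction of the conflicts present at the start of its round remain. Whether a step is live is determined before its row is revealed. In a live step, the draws of the row are open independently, each with probability at least $1/(2s)$. Some draw is therefore open with probability at least $1-1/e>1/2$. Openness does not depend on orientation, so the first open draw has a uniform orientation. By~\eqref{eq:half}, a live step multiplies $m(K)$ by at most $3/4$ in conditional expectation. No step increases $m(K)$. If $Z$ is the total number of live steps and $K^*$ is the final clique, it follows that
\[
\mathbb{E}\big[(4/3)^Z\big]\le\mathbb{E}\big[(4/3)^Z m(K^*)\big]\le M .
\]

A round containing a step that is not live divides the number of conflicts by more than $s$. Initially there are fewer than $n^2\le s^{2d}$ conflicts. If the algorithm fails, there were fewer than $2d$ such rounds, so at least $d$ rounds had only live steps. Then $Z\ge dk\ge\mu$, and Markov's inequality gives the bound.
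\end{IEEEproof}

\subsection{Algorithm $\parmaj$}

\textbf{Majorities of Cliques: } Let $q=6\kappa+3$. For cliques $X_1,\dots,X_q$, not necessarily distinct, let $\maj(X_1,\dots,X_q)$ be the set of vertices that lie in more than $q/2$ of them. Any two such vertices lie in a common $X_i$, so the majority is a clique. The majority of three cliques is a special case, obtained by repeating each of them $q/3$ times.

The next lemma shows that voting converges quickly, no matter how the majorities are extended.

\begin{lemma}
\label{lem:converge}
Let $N\ge n$, $a=\max\{1,\log M/\log N\}$, and $j_0=1+\lceil(\log N)/d^2\rceil$. Let $\cL_0,\cL_1,\dots$ be subsets of $\cliques(G)$. Suppose that $\cL_0$ covers every clique with at most $j_0$ vertices, and that each $\cL_{i+1}$ covers the majority of every $q$-tuple from $\cL_i$. Then $\cL_i=\cliques(G)$ for some $i=O(\log(2ad))$.
\end{lemma}

\begin{IEEEproof}
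First, we cover all small cliques. Suppose that $\cL_i$ covers all cliques with at most $j$ vertices, where $j\ge2$. Let $A$ be a clique with at most $3j/2$ vertices, and split it into three parts as evenly as possible. The union of any two parts has at most $\lceil 2|A|/3\rceil\le j$ vertices, so it lies in a member of $\cL_i$. The majority of these three members contains $A$. Thus $\cL_{i+1}$ covers all cliques of size at most $\lfloor 3j/2\rfloor$, and $\lfloor 3j/2\rfloor\ge 4j/3$. Since $\ln M\le ad^2j_0$, after $O(\log(2ad))$ iterations we reach a family $\cL$ that covers all cliques of size at most $j$, for some $j\ge\max\{2,16\ln M\}$.

Next, fix a maximal clique $C$ and a probability distribution $\nu$ on $C$. Any $j$ samples from $\nu$ form a clique that $\cL$ covers. Taking the samples independently, a union bound gives
\[
\sum_{X\in\cL}\nu(X\cap C)^j\ge1 .
\]
The members of $\cL$ are distinct maximal cliques, so $|\cL|\le M$. Hence some $X\in\cL$ has $\nu(X\cap C)\ge M^{-1/j}\ge e^{-1/16}\ge 15/16$. This holds for every $\nu$. By the minimax theorem, there is a distribution on $\cL$ under which each vertex of $C$ is missed with probability at most $1/16$.

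Finally, suppose that a distribution on $\cL_i$ misses each vertex of $C$ with probability at most $\delta\le1/16$. Draw $q$ members independently, and take a member of $\cL_{i+1}$ that contains their majority. It misses a given vertex of $C$ with probability at most
\[
2^q\delta^{q/2}\le\delta^{q/4}\le\delta^{\kappa+1}.
\]
For $h=1+\lceil2\log d\rceil$ we have $(\kappa+1)^h\ge\kappa d^2\ge\log n$. So $h$ iterations after $\cL$, each vertex of $C$ is missed with probability at most $n^{-4}$. Some member of that family then contains all of $C$, and hence equals $C$. The number of iterations does not depend on $C$.
\end{IEEEproof}

\textbf{Extending a Whole Array: } The procedure $\extendall$ takes an array of $A\ge2$ rows, each blank or a clique. For each clique it runs $n^2$ independent copies of $\parextend$ and keeps the first successful result. If all copies fail for some clique, it doubles the global variable $\mu$ and starts over.

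It then shortens the array. It blanks each row that equals an earlier row, which leaves at most $M$ occupied positions. It finds the least $p\le A$ for which these positions are distinct modulo $p$, and moves each occupied row to its position modulo $p$. This takes constant depth and $(nA)^{O(1)}$ work. Fewer than $M^2\log A$ primes divide a difference of two occupied positions, and the $r$th prime is $O(r^2)$. The new length therefore satisfies
\begin{equation}
\label{eq:compact}
p=O(M^4\log^2A).
\end{equation}

Algorithm~\ref{algo:maj} combines these parts. Its input $N\ge n$ is an initial guess for $M$, which need not be accurate.

\begin{algorithm}
\DontPrintSemicolon
\caption{$\parmaj(G,d,N)$}
\label{algo:maj}
\KwIn{$G$ - a graph; $d$ - the tradeoff parameter; $N\ge n$ - an integer}
\KwOut{$\cliques(G)$}
$\mu\gets\lceil\log N\rceil$, $j_0\gets1+\lceil(\log N)/d^2\rceil$\;
In parallel, form the array $\mathcal{A}$ of all $\{v_1,\dots,v_{j_0}\}$ with $(v_1,\dots,v_{j_0})\in[n]^{j_0}$, and blank the non-cliques\;
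$\cL\gets\extendall(\mathcal{A})$\;
\Repeat{the set of cliques in $\cL$ is unchanged}{
  In parallel, form the array $\mathcal{A}$ of majorities of all $q$-tuples of rows of $\cL$ (blank if a row is blank)\;
  $\cL\gets\extendall(\mathcal{A})$\;
}
\Return{$\cL$}\;
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $1\le d\le\lceil\sqrt{\log n}\,\rceil$, $N\ge n$, and $a=\max\{1,\log M/\log N\}$. Whenever $\parmaj$ stops, it returns $\cliques(G)$. With probability at least $1-2^{-n}$, it stops within depth $O(d\log(2ad))$ and work $(NM)^{O(\lceil(\log n)/d^2\rceil)}$.
\end{theorem}

\begin{IEEEproof}
The successive lists satisfy the hypotheses of Lemma~\ref{lem:converge}. They never lose a member, since $\maj(X,\dots,X)=X$. If an iteration leaves $\cL$ unchanged, the lemma also applies to the constant sequence $\cL,\cL,\dots$, so $\cL=\cliques(G)$. Applied to the actual sequence, the lemma shows that $\extendall$ is called $O(\log(2ad))$ times. This is $O(\log n)$, because $a\le n$.

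Next we bound the array lengths. The first array has length $n^{j_0}=N^{O(\kappa)}$. If an array has length $A=(NM)^{O(\kappa)}$, then $\log A=O(\log^2(NM))$, and by~\eqref{eq:compact} the shortened list has length at most $(NM)^5$. The following array then has length at most $(NM)^{5q}$. By induction, all arrays have length $(NM)^{O(\kappa)}$.

Each array is formed in constant depth. Indeed, after rounding ranges up to powers of two, a processor reads any entry of its tuple from its own index by shifts. A majority of $q=O(\log n)$ bits is computed from a truth table of size $n^{O(1)}$. Comparing two lists also takes constant depth and polynomial work.

Suppose that $\mu\ge5\log(NM)$. By Lemma~\ref{lem:extend}, one copy of $\parextend$ fails with probability at most $1/(NM)$. An attempt of $\extendall$ then fails with probability at most $(NM)^{O(\kappa)-n^2}\le 2^{-2n}$. So with probability at least $1-2^{-n}$, no attempt with such a $\mu$ fails. In that event $\mu\le10\log(NM)$ throughout, and $\mu$ is doubled $O(\log 2a)$ times. There are then $O(\log(2ad))$ attempts in total, each of depth $O(d)$ and work $(NM)^{O(\kappa)}$.
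\end{IEEEproof}

\begin{corollary}
\label{cor:upper}
With probability at least $1-2^{-n}$, the maximal cliques can be listed within each of the following bounds.
\begin{enumerate}
\item On every graph: work $(nM)^{O(1)}$ and depth $O(\sqrt{\log n}\,\log\log(nM))$.
\item Given an integer $N\ge\max\{n,M\}$: work $N^{O(1)}$ and depth $O(\sqrt{\log n}\,\log\log n)$, or work $N^{O(\log n)}$ and constant depth.
\item If $M\le n$ and $1\le d\le\sqrt{\log n}$: work $2^{O((\log n/d)^2)}$ and depth $O(d\log2d)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
We apply Theorem~\ref{thm:upper}. For the first item, take $N=n$ and $d=\lceil\sqrt{\log n}\,\rceil$, so that $\kappa=1$. For the second, $a=1$, and we take either this $d$ or $d=1$. For the third, take $N=n$, so that $a=1$ and $\kappa\le2(\log n)/d^2$.
\end{IEEEproof}

\section{A Lower Bound on Depth}
\label{sec:lower}
In this section we show that a small circuit of low depth cannot find even one maximal clique in every graph that has few of them. We fix the input graph in layers, one for each level of the circuit. Each layer makes the gates of its level depend on only a few of the remaining vertices, and multiplies our bound on the number of maximal cliques by only a small factor.

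Fix an integer $d$ with $1\le d\le(\log n)^{3/4}$, and put
\[
t=\Big\lfloor\sqrt{\frac{\log n}{13d}}\Big\rfloor,\quad g=2^{2t},\quad D=2^{3t},\quad\rho=2^{5t^2}.
\]
Since $t=\Omega((\log n)^{1/8})$, the quantity $2^t/t$ grows faster than every power of $\log n$. All $o(1)$ terms below are uniform in $d$.

\subsection{Layers}
A \emph{partial graph} with \emph{free set} $U\subseteq[n]$ declares each pair not contained in $U$ to be an edge or a non-edge. Any graph $H$ on $U$ completes it to a graph on $[n]$. A function of $H$ is \emph{local} if it is determined by the induced subgraph $H[T]$, for some fixed $T\subseteq U$ with $|T|\le t$. We will always have $|U|\ge\sqrt n$.

A \emph{random layer} shrinks the free set from $U$ to $U'$. It uses a set $Q$ of $g$ \emph{classes}, disjoint from $U$, and makes all of the following choices independently.
\begin{itemize}
\item Each $v\in U$ is put in $U'$ with probability $1/\rho$, in which case we set $\phi(v)=v$. Otherwise $\phi(v)$ is a uniformly random class.
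\item A \emph{template} graph $\Lambda$ on $Q\cup U$ contains each pair with at least one end in $Q$ with probability $1/2$.
\end{itemize}
A pair $\{u,v\}\subseteq U$ not contained in $U'$ is then declared an edge exactly when $\phi(u)=\phi(v)$ or $\phi(u)\phi(v)\in\Lambda$. In particular, two vertices of the same class have the same adjacency to every other vertex of $U$.

\begin{lemma}
\label{lem:template}
With probability $1-o(1)$, the template has both of the following properties.
\begin{itemize}
\item[(E)] For all $B\subseteq A\subseteq Q\cup U$ with $|A|\le t$, some class outside $A$ is adjacent to all of $B$ and to none of $A\setminus B$.
\item[(C)] Every clique of $\Lambda[Q]$ has fewer than $6t$ classes.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Since $g\le n$, there are at most $(5n)^t$ pairs $(A,B)$. Each violates (E) with probability at most $(1-2^{-t})^{g-t}\le\exp(-2^{t-1})$. Property (C) fails with probability at most $g^{6t}2^{-\binom{6t}{2}}=2^{-6t^2+3t}$. The total is $o(1)$.
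\end{IEEEproof}

We keep track of the cliques as follows. A \emph{catalog} of a partial graph is a family of pairs $(F,R)$ with two properties. First, $F$ is a clique disjoint from $U$, the set $R$ is contained in $U$, and every vertex of $F$ is adjacent to every vertex of $R$. Second, in every completion, each clique is contained in $F\cup R$ for some pair. It follows that each maximal clique of the completion by $H$ is the union of $F$ and a maximal clique of $H[R]$, for some pair $(F,R)$.

\begin{lemma}
\label{lem:catalog}
Suppose that a partial graph has a catalog of $b\le n$ pairs, each with $|R|\ge r\ge2^{6t^2}\sqrt n$. After a random layer, with probability $1-o(1)$, there is a catalog of at most $2^{12t^2}b$ pairs, each with $|R|\ge2^{-6t^2}r$.
\end{lemma}

\begin{IEEEproof}
For an old pair $(F,R)$ and a set $I\subseteq Q$, let
\begin{align*}
F_I&=F\cup\{v\in R:\phi(v)\in I\},\\
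R_I&=\{v\in R\cap U': vc\in\Lambda\text{ for all }c\in I\}.
\end{align*}
The new catalog consists of the pairs $(F_I,R_I)$ for which $I$ is a clique of $\Lambda[Q]$, possibly empty. For such $I$, the set $F_I$ is a clique, and each of its vertices is adjacent to all of $R_I$. Any clique $C$ of a completion lies in some old $F\cup R$. The classes of the vertices of $C\cap(U\setminus U')$ form a clique $I$ of $\Lambda[Q]$, and $C\subseteq F_I\cup R_I$. So the new family is a catalog.

At most $g^{6t}=2^{12t^2}$ sets $I$ have fewer than $6t$ elements, so (C) gives the bound on the number of pairs. For each such set, $|R_I|$ is binomial with mean at least $2^{-6t}r/\rho\ge2\cdot2^{-6t^2}r\ge2\sqrt n$. By the Chernoff bound, it falls below half of its mean with probability at most $\exp(-\sqrt n/4)$. A union bound over at most $n^2$ choices finishes the proof.
\end{IEEEproof}

\subsection{Simplifying One Level of Gates}
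A \emph{tuple} is a sequence $\tau=(\tau_1,\dots,\tau_t)$ of distinct vertices of $U$. A \emph{pattern} is a graph $\pi$ on $[t]$. The tuple \emph{induces} $\pi$ if $\tau_i\tau_j$ is an edge exactly when $ij\in\pi$. The next lemma replaces any family of tuples by a small subfamily, chosen before the layer is drawn.

\begin{lemma}
\label{lem:kernel}
Every family $\cF$ of tuples has a subfamily $\cF^*$ of size at most $(tD)^t$ with the following property. Outside an event of probability at most $(ng)^t\exp(-2^t/(8t))$, if the layer satisfies (E), then for every graph on $U'$, each pattern induced by a tuple of $\cF$ is also induced by a tuple of $\cF^*$.
\end{lemma}

\begin{IEEEproof}
We delete tuples one at a time, without looking at the layer, while more than $(tD)^t$ remain. There are at most $n^t$ deletions. It suffices to show that, given (E), each deletion preserves the set of induced patterns outside an event of probability at most $g^t\exp(-2^t/(8t))$.

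\emph{Choice of the tuple.} Color $U$ uniformly at random with colors $1,\dots,t$. With probability $t^{-t}$, a given tuple has color $i$ in position $i$ for every $i$. So the current family has a subfamily $\cF'$ of more than $D^t$ tuples in which no vertex occurs in two different positions.

Choose a largest set $I\subseteq[t]$ for which more than $D^{t-|I|}$ tuples of $\cF'$ agree on all positions of $I$. The empty set qualifies and $[t]$ does not, so $r=t-|I|\ge1$. Delete one of these agreeing tuples, call it $\tau$, and let $\cG$ be the set of the others. Then $|\cG|\ge D^r$. By the choice of $I$, for each nonempty $J\subseteq[t]\setminus I$, at most $D^{r-|J|}\le|\cG|D^{-|J|}$ tuples of $\cG$ have prescribed entries on $J$.

\emph{The good event.} We require that for every choice of distinct classes $c_j$, $j\notin I$, some $\tau'\in\cG$ has $\phi(\tau'_j)=c_j$ for all $j\notin I$. Fix such a choice. Mark a vertex that occurs in position $j\notin I$ if its class is $c_j$. Since each vertex occurs in only one position, the marks are independent. Each has probability $p=(1-1/\rho)/g$, and $Dp\ge2^{t-1}$.

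Let $X$ count the tuples of $\cG$ whose entries outside $I$ are all marked, so that $\mathbb{E}X=|\cG|p^r$. Group the pairs of tuples by the set $J$ of positions outside $I$ on which they agree. This gives
\[
\frac{\Delta}{(\mathbb{E}X)^2}\le\sum_{J\ne\emptyset}(Dp)^{-|J|}=\Big(1+\frac1{Dp}\Big)^r-1\le\frac{2t}{Dp}.
\]
By Janson's inequality, $\Pr[X=0]\le\exp(-2^t/(8t))$. There are at most $g^t$ choices of classes, so the good event fails with at most the claimed probability.

\emph{Replacing the tuple.} Assume the good event and (E). Fix any graph on $U'$, and let $\pi$ be the pattern induced by $\tau$. We choose classes $c_j$, $j\notin I$, one after another. The class $c_j$ must differ from every $\phi(\tau_i)$ with $i\in I$ and from the classes already chosen. In $\Lambda$, it must be adjacent to $\phi(\tau_i)$ exactly when $ij\in\pi$, and to an earlier $c_{j'}$ exactly when $jj'\in\pi$.

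These demands do not contradict one another. Indeed, if $\phi(\tau_i)=\phi(\tau_{i'})$ for distinct $i,i'\in I$, then $\tau_i$ and $\tau_{i'}$ are in the same class, so they have the same adjacency to $\tau_j$. The demands concern fewer than $t$ elements, so (E) provides $c_j$. The good event now gives $\tau'\in\cG$ that agrees with $\tau$ on $I$ and has class $c_j$ in each position $j\notin I$. This tuple induces $\pi$.
\end{IEEEproof}

\begin{lemma}
\label{lem:gates}
Consider at most $2^{t^3-2}$ functions of the graph on $U$, each an OR or an AND of local functions. After a random layer, with probability at least $3/4-o(1)$, all of them are local functions of the graph on $U'$.
\end{lemma}

\begin{IEEEproof}
The negation of a local function is local, so it suffices to treat an OR, say $f$. A local function asks whether a fixed tuple induces one of certain patterns. Hence there are families $\cF_\pi$ such that $f=1$ exactly when, for some pattern $\pi$, some tuple of $\cF_\pi$ induces $\pi$.

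Apply Lemma~\ref{lem:kernel} to each $\cF_\pi$, and let $T_f$ be the set of vertices that occur in the subfamilies $\cF^*_\pi$. This set does not depend on the layer, and
\[
|T_f|\le2^{t^2/2}\,t\,(tD)^t\le2^{4t^2}.
\]
Over all functions and patterns, the exceptional events have total probability at most
\[
2^{t^3+t^2}(ng)^t\exp(-2^t/(8t))=o(1).
\]
Property (E) also holds with probability $1-o(1)$. When it does and no exceptional event occurs, replacing each $\cF_\pi$ by $\cF^*_\pi$ leaves $f$ unchanged for every graph on $U'$. Then $f$ is determined by the graph induced on $T_f\cap U'$. Finally,
\[
\Pr\big[\,|T_f\cap U'|\ge t\,\big]\le(|T_f|/\rho)^t\le2^{-t^3},
\]
and the sum of this bound over all the functions is at most $1/4$.
\end{IEEEproof}

\subsection{The Tradeoff}

\begin{theorem}
\label{thm:lower}
Let $1\le d\le(\log n)^{3/4}$. Suppose that a circuit of depth $d$ outputs the incidence vector of a maximal clique on every $n$-vertex graph with at most $n$ maximal cliques. Then its size exceeds $2^{t^3-2}=2^{\Omega((\log n/d)^{3/2})}$.
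\end{theorem}

\begin{IEEEproof}
Suppose that the size is at most $2^{t^3-2}$. For $i=0,\dots,d$, we construct a partial graph with two properties: (1)~all gates of depth at most $i$ compute local functions, and (2)~there is a catalog of at most $2^{12t^2i}$ pairs, each with $|R|\ge2^{-6t^2i}n$. By the choice of $t$,
\[
2^{12t^2d}\le n^{12/13}\le n/2\quad\text{and}\quad2^{-6t^2d}n\ge\sqrt n .
\]

For $i=0$ all vertices are free, the inputs are local, and $\{(\emptyset,[n])\}$ is a catalog. To pass from $i$ to $i+1$, add a random layer. With positive probability it satisfies the conclusion of Lemma~\ref{lem:catalog}, and also that of Lemma~\ref{lem:gates} for the gates of depth $i+1$. Fix such a layer. Functions that were already local remain local.

After $d$ layers, let $U$ be the free set. The output bit of each vertex $v$ is determined by the graph induced on a set $T_v\subseteq U$ of at most $t$ vertices.

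First let $H$ be the complete graph on $U$. Every maximal clique of the completion equals $F\cup R$ for a pair of the catalog, so there are at most $n/2$ of them. The circuit therefore outputs some $F\cup R$. Since $|R|\ge\sqrt n>2t+1$, we have $\binom{|R|}{2}>t|R|$. So there are distinct $u,v\in R$ with $u\notin T_v$ and $v\notin T_u$.

Now delete the edge $uv$ from $H$. Each induced subgraph of $H-uv$ has at most two maximal cliques. The new completion thus has at most $n$ maximal cliques, and the circuit must be correct on it. But the graphs induced on $T_u$ and $T_v$ have not changed, so the output still contains both $u$ and $v$. It is not a clique, which is a contradiction.
\end{IEEEproof}

\begin{corollary}
\label{cor:lower}
Let $W\ge n$ and $1\le d\le\sqrt{\log n}$. Suppose that on every $n$-vertex graph with $M\le n$, with probability at least $1/2$, a randomized CRCW PRAM algorithm outputs at least one maximal clique within work $W$ and depth $d$. Then $W\ge2^{\Omega((\log n/d)^{3/2})}$. In particular, every output-sensitive algorithm for MCE has depth $\Omega((\log n)^{1/3})$ on these graphs, and constant depth requires work $n^{\Omega(\sqrt{\log n})}$.
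\end{corollary}

\begin{IEEEproof}
Run $n^2$ independent copies, cutting each off at work $W$ and depth $d$. On a given graph with $M\le n$, all copies fail with probability at most $2^{-n^2}$. There are fewer than $2^{n^2}$ graphs, so we can fix the random choices in such a way that some copy succeeds on each of these graphs.

Simulate the copies by circuits. Add a constant number of levels that test each output row for being a maximal clique and return the first row that passes. The resulting circuit has size $W^{O(1)}$ and depth $O(d)\le(\log n)^{3/4}$, so Theorem~\ref{thm:lower} gives the bound on $W$. An output-sensitive algorithm has $\log W=O(\log n)$ on these graphs. Either its depth exceeds $\sqrt{\log n}$, or the bound applies and forces $d=\Omega((\log n)^{1/3})$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclude}
On a randomized CRCW PRAM with blank rows allowed in the output, output-sensitive MCE does not require logarithmic depth. Depth $O(\sqrt{\log n}\,\log\log(nM))$ suffices on every graph. Some sequential dependence is nevertheless inherent, since depth $\Omega((\log n)^{1/3})$ is needed even to find one maximal clique when $M\le n$. We leave three questions open: (1)~Which exponent between $1/3$ and $1/2$ is correct? (2)~Is sublogarithmic depth possible with work $Mn^{O(1)}$? (3)~Can $\parextend$, the only randomized step, be replaced by a uniform deterministic algorithm with the same bounds?

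\end{document}
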